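# An Auxiliary Matrix for Generalized Conjugate-Gradient Acceleration of Incomplete Factorizations of Diagonally Dominant Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Young and Jea stated two conditions on the auxiliary matrix used in generalized conjugate-gradient acceleration. One makes the procedure reduce to ordinary conjugate-gradient acceleration in the symmetric case, and the other makes the preconditioned matrix positive real. We show that both can be met for incomplete factorizations of a nonsingular M-matrix which is diagonally dominant by rows and by columns. It suffices to insert a diagonal weight formed from the row sums of the upper factor and the column sums of the lower factor. These sums are assumed positive, as they are under strict dominance. With this weight, ORTHOMIN and GMRES converge for every truncation or restart length, with a rate bound which depends only on the symmetric part of the matrix and holds for every ordering and fill pattern. The weight is unique, up to a scalar, in the irreducible singular limit. Without it, left, right, and split preconditioning can stagnate for any given restart length.

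## 1. INTRODUCTION

Let the real nonsingular system

$$Au=b \tag{1.1}$$

be treated by a basic iterative method with splitting matrix $Q$ and iteration matrix $G=I-Q^{-1}A$. Young and Jea [18] accelerate such a method with the aid of a symmetric positive definite (SPD) matrix $Y$. Their procedure ORTHOMIN($s$), with auxiliary matrix $Z=(Q^{-1}A)^TY$, retains $s$ old directions. At each step it minimizes the norm $\|\delta\|_Y=(Y\delta,\delta)^{1/2}$ of the pseudoresidual $\delta=Q^{-1}(b-Au)$. When it does not break down, the untruncated, or idealized, procedure gives the iterates of GMRES in this norm.

For a family of matrices containing a symmetrizable case, Sec. 8 of [18] imposes two conditions on $Y=Y(A)$.

*Condition (a).* At the symmetrizable case, $Y$ is continuous and $YQ^{-1}A$ is SPD.

*Condition (b).* Throughout the family, $YQ^{-1}A$ is positive real (PR); that is, its symmetric part is SPD.

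The first condition recovers conjugate-gradient (CG) acceleration when the nonsymmetry disappears. The second guarantees that truncated and restarted ORTHOMIN converge [7].

Consider an incomplete factorization $Q=LD^{-1}U$, where $D=\operatorname{diag}(d_i)$ is the common diagonal of the triangular matrices $L$ and $U$. The choice made in [18, (9.15)] is

$$Y=U^TD^{-1}U. \tag{1.2}$$

It satisfies Condition (a) but need not satisfy Condition (b). To obtain both, Young and Jea propose to factor $A_S=\frac12(A+A^T)$ instead of $A$. In a convection-diffusion problem this removes the convection from the preconditioner. We ask whether both conditions can be had while keeping the factorization of $A$ itself.

For M-matrices which are diagonally dominant by rows and columns, our answer is

$$Y=U^T\operatorname{diag}\Big(\frac{q_i}{p_id_i}\Big)U,\qquad p=U\mathbf 1,\quad q=L^T\mathbf 1. \tag{1.3}$$

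Here $\mathbf 1$ is the vector of ones, and we assume that $p$ and $q$ are positive. Using (1.3) amounts to applying the usual Euclidean procedure to

$$\operatorname{diag}\big(\sqrt{d_iq_i/p_i}\,\big)\,L^{-1}AU^{-1}\operatorname{diag}\big(\sqrt{d_ip_i/q_i}\,\big).$$

Thus only the sharing of the pivots between the two factors is changed. Let $D_A$ be the diagonal of $A$. We prove that, for every ordering and fill pattern for which $p,q>0$,

$$\|G\|_Y\le1,\qquad (YQ^{-1}Av,v)\ge\tfrac1{18}\,\lambda_{\min}(D_A^{-1}A_S)\,(Yv,v)\quad\text{for all } v. \tag{1.4}$$

The skew part of $A$ does not enter the constant.

Meijerink and van der Vorst [12] showed that incomplete factorizations of M-matrices are regular splittings, so that $G$ has spectral radius less than one. Comparison theorems for such spectral radii are classical; see [5]. These results do not imply convergence of a truncated or restarted procedure, and failures of incomplete factorization on convection-diffusion problems were studied by Elman [8]. Since $I-G$ is an M-matrix, the diagonal Lyapunov scaling of M-matrices [1] gives a diagonal $Y$ satisfying Condition (b), but in general not Condition (a). We use the idea behind that scaling, applied between the two triangular solves.

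Other inner products have been obtained from SPD preconditioners [3, 16, 17], from the current residual [10], from considerations of normality [13], and from Lyapunov equations [9]. Cohen et al. [4] construct a norm for analyzing a particular randomized factorization of Eulerian Laplacians. We have not found (1.3), or a bound like (1.4) for general incomplete factorizations, in earlier work.

In Sec. 2 we verify Condition (a) and the first inequality of (1.4). In Sec. 3 we prove the second inequality by means of a random walk. The same argument shows that retaining more fill can decrease the best constant in that inequality by at most an absolute factor. Rates of convergence are derived in Sec. 4, including a rate of CG order for the idealized procedure in the almost symmetrizable case. In Sec. 5 we show that the weight is forced in the singular limit and that the customary choices can fail. Specific methods, and the extension to H-matrices, are treated in Sec. 6.

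Exact arithmetic is assumed throughout. We do not claim that the numerical constants are best possible, and we report no experiments. Modified factorizations, in which discarded elements are added to the diagonal, are not covered.

## 2. THE AUXILIARY MATRIX

Inequalities between vectors or matrices are meant elementwise. We call $A$ *doubly dominant* if it is nonsingular, its off-diagonal elements are nonpositive, and

$$A\mathbf 1\ge0,\qquad A^T\mathbf 1\ge0. \tag{2.1}$$

Such a matrix is an M-matrix, and $A_S$ is SPD. Indeed, $A_S$ is diagonally dominant. If it were singular, its row sums would vanish on some connected component of its graph. By (2.1), that component would give a singular direct summand of $A$.

By an *incomplete factorization* of $A$ we mean a matrix

$$Q=LD^{-1}U,\quad L=D-K_L,\quad U=D-K_U,\quad\text{with}\quad R=Q-A\ge0. \tag{2.2}$$

Here $D$ is a positive diagonal matrix, and $K_L,K_U\ge0$ are strictly lower and strictly upper triangular. This includes the factorizations of [12] with an arbitrary fill pattern. Evidently $L^{-1}$, $U^{-1}$, and $G=Q^{-1}R$ are nonnegative.

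The vectors in (1.3) satisfy

$$p=Q\mathbf 1+K_LD^{-1}p,\qquad q=Q^T\mathbf 1+K_U^TD^{-1}q. \tag{2.3}$$

Hence $p\ge Q\mathbf 1\ge A\mathbf 1$ and $q\ge Q^T\mathbf 1\ge A^T\mathbf 1$. In Secs. 2 through 4 we suppose that $A$ is doubly dominant and that each factorization considered satisfies the following.

ASSUMPTION P. All elements of $p$ and $q$ are positive.

This holds if the inequalities (2.1) are strict. More generally, by (2.3) and induction, it holds if row $i$ of $K_L$ is nonzero whenever $(A\mathbf 1)_i=0$, and column $i$ of $K_U$ is nonzero whenever $(A^T\mathbf 1)_i=0$.

THEOREM 2.1. *The matrix* (1.3) *is SPD and depends continuously on the factors, and $\|G\|_Y\le1$. If $A=A^T$ and $L=U^T$, then $Y=Q$, so that $YQ^{-1}A=A$ is SPD.*

*Proof.* If $L=U^T$, then $p=q$ and $Y=Q$. Only the norm bound remains to be proved. Let

$$\mu=Q^T\mathbf 1,\qquad \pi_i=\frac{p_iq_i}{d_i},\qquad T=U^{-1}\operatorname{diag}(p),\qquad S=\operatorname{diag}(p)^{-1}DL^{-1}R.$$

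The matrices $S$ and $T$ are nonnegative. By (2.1) and (2.2),

$$T\mathbf 1=\mathbf 1,\qquad \mu^TT=\pi^T,\qquad S\mathbf 1\le\mathbf 1,\qquad \pi^TS=\mathbf 1^TR\le\mu^T. \tag{2.4}$$

Write $(v,w)_\mu=\sum_i\mu_iv_iw_i$, and similarly for $\pi$. By Cauchy's inequality and (2.4),

$$\|Tf\|_\mu^2\le\sum_{i,j}\mu_iT_{ij}f_j^2=\|f\|_\pi^2 .$$

In the same way $\|Sv\|_\pi\le\|v\|_\mu$. Finally,

$$\|Tf\|_Y=\|f\|_\pi,\qquad G=TS,\qquad T^{-1}GT=ST. \tag{2.5}$$

Therefore $\|G\|_Y=\|ST\|_\pi\le1$. ∎

Thus, for a fixed symmetric fill pattern, Condition (a) holds at every symmetric member of the family. To treat Condition (b) we define

$$\gamma(Q)=\min_{v\ne0}\frac{(YQ^{-1}Av,v)}{(Yv,v)},\qquad \tilde\gamma(Q)=\min_{\|v\|_\mu\neq0}\frac{(v-Gv,v)_\mu}{(v,v)_\mu}. \tag{2.6}$$

Both numbers lie in $[0,1]$, since $ST$ and $TS$ are nonnegative contractions. Condition (b) requires $\gamma(Q)>0$, but $\tilde\gamma(Q)$ is easier to estimate.

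LEMMA 2.2. *We have $\frac12\gamma(Q)\le\tilde\gamma(Q)\le2\gamma(Q)$.*

*Proof.* By (2.4), column $i$ of $S$ vanishes if $\mu_i=0$. After deleting these coordinates, we may regard $S$ and $T$ as contractions between two Euclidean spaces. We use no other property, so by symmetry it suffices to prove the second inequality.

Choose a unit vector $f$ with $(STf,f)=r=1-\gamma(Q)$. Write $STf=rf+z$ with $z\perp f$, and put $v=Tf$ and $t=\|v\|^2$. Then $r^2+\|z\|^2\le t\le1$. If $t=0$, then $\gamma(Q)=1$ and there is nothing to prove. Otherwise, with $T^*$ the adjoint of $T$,

$$(TSv,v)=rt+(z,T^*Tf-tf),\qquad \|T^*Tf-tf\|^2\le t-t^2.$$

Since $(t-r^2)(1-t)/t=1+r^2-t-r^2/t\le(1-r)^2$, we obtain $(TSv,v)/t\ge r-(1-r)$. Hence $\tilde\gamma(Q)\le2(1-r)$. ∎

## 3. A COMPARISON THEOREM

Let $\Theta=\operatorname{diag}(\theta_i)$ satisfy $\Theta\ge D$ and $\Theta\ge D_A$. Define the nonnegative matrices

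$$C=\Theta-A,\qquad K=K_L+(\Theta-D)+K_U,\qquad W=K+R.$$

By (2.2) we have $W=C+K_LD^{-1}K_U$. Thus, for suitable *retention ratios* $\kappa_{ij}\in[0,1]$,

$$W_{ij}=C_{ij}+\sum_{m<\min(i,j)}\frac{K_{im}K_{mj}}{\theta_m-K_{mm}},\qquad K_{ij}=\kappa_{ij}W_{ij}. \tag{3.1}$$

This is Gaussian elimination in which the fraction $\kappa_{ij}$ of each computed element is kept.

We say that $Q'$ is *at least as complete* as $Q$ if, for a common $\Theta$, the ratios can be chosen so that $\kappa'_{ij}\ge\kappa_{ij}$ for all $i,j$. For a factorization defined by a fill pattern we may take $\Theta=D_A$, with $\kappa_{ij}=1$ on the pattern, including the diagonal, and $\kappa_{ij}=0$ elsewhere. A larger pattern therefore gives a factorization which is at least as complete.

THEOREM 3.1. *Let $A$ be doubly dominant, and let $Q$ and $Q'$ be incomplete factorizations satisfying Assumption P.*

(i) *If $\Theta\ge D$ and $\Theta\ge D_A$, then*

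$$\gamma(Q)\ge\tfrac1{18}\lambda_{\min}(\Theta^{-1}A_S)>0.$$

*In particular,* (1.3) *satisfies Condition (b).*

(ii) *If $Q'$ is at least as complete as $Q$, then $\gamma(Q')\ge\gamma(Q)/224$.*

We first represent $G$ by a random walk. Let $X_0,X_1,\dots$ be the Markov chain on $\{1,\dots,N\}$ with the substochastic transition matrix $\Theta^{-1}C$. At a time $\zeta$ it is absorbed in an extra state, where every vector is given the value zero. Starting from $i$, the expected number of visits to $k$ is $(A^{-1}\Theta)_{ik}$. In particular $\zeta$ has finite mean, which justifies the interchanges of sums and expectations below.

A pair of times $(s,t)$ with $s<t<\zeta$ is an *arc* if

$$X_r<\min(X_s,X_t)\qquad\text{for all } s<r<t.$$

Arcs correspond to the fill paths of Rose and Tarjan [15]; for another use of random walks in incomplete factorization, see [14]. Attach to the pairs $s<t$ independent random variables $\xi_{st}$, uniform on $(0,1)$ and independent of the chain. An arc is *marked* if $\xi_{st}>\kappa_{X_sX_t}$. A *cut* is a marked arc which contains no other marked arc.

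Two arcs cannot satisfy $s<s'<t<t'$, for this would give both $X_{s'}<X_t$ and $X_t<X_{s'}$. The cuts can therefore be listed as $(\sigma_n,\tau_n)$, where

$$0=\tau_0\le\sigma_1<\tau_1\le\sigma_2<\tau_2\le\cdots.$$

When there is no $n$th cut we put $\sigma_n=\tau_n=\zeta$.

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and the $\xi_{rs}$ with $s\le t$. Whether $(s,t)$ is a cut depends only on what happens in $[s,t]$. Hence the $\tau_n$ are stopping times. Moreover, for any stopping time $\tau$, the cuts beginning at or after $\tau$ are exactly the cuts of the process restarted at $\tau$.

LEMMA 3.2. *For every vector $w$ and every stopping time $\tau\le\zeta$,*

$$\mathbf E\Big[\sum_{n\ge1:\ \sigma_n\ge\tau}w(X_{\tau_n})\ \Big|\ \mathcal F_\tau\Big]=(A^{-1}Rw)(X_\tau). \tag{3.2}$$

*The sequence $X_{\tau_0},X_{\tau_1},\dots$ is a Markov chain with transition matrix $G$.*

*Proof.* Start the chain at $i$. Let $V_{ij}/\theta_i$ be the expected number of times $t$ such that $(0,t)$ is an arc, $X_t=j$, and no other arc in $[0,t]$ is marked. The time $t=1$ contributes $C_{ij}/\theta_i$.

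If $t\ge2$, let $m<\min(i,j)$ be the largest interior state. The visits to $m$ divide the path into an arc from $i$ to $m$, some number of arcs from $m$ to $m$, and an arc from $m$ to $j$. Conversely, every such concatenation is an arc with largest interior state $m$. Any arc in $[0,t]$ other than $(0,t)$ lies within one of the pieces, because an arc with $m$ in its interior has both end states greater than $m$. The Markov property now gives

$$V_{ij}=C_{ij}+\sum_{m<\min(i,j)}\kappa_{im}V_{im}\sum_{l\ge0}\Big(\frac{\kappa_{mm}V_{mm}}{\theta_m}\Big)^l\frac{\kappa_{mj}V_{mj}}{\theta_m}.$$

By (3.1) and induction on $\min(i,j)$, we have $V=W$. The series converge because $K_{mm}<\theta_m$.

Consequently a visit to $k$ begins a cut ending at $j$ with probability $(1-\kappa_{kj})W_{kj}/\theta_k=R_{kj}/\theta_k$. Summing over all visits gives (3.2) for $\tau=0$, and the strong Markov property gives it in general. The same property shows that $X_{\tau_n}$ is a Markov chain. Its transition matrix $\tilde G$ satisfies

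$$\sum_{n\ge0}\tilde G^n=I+A^{-1}R=A^{-1}Q,$$

so $\tilde G=G$. ∎

From now on $\mathbf E$ refers to the initial measure $A^T\mathbf 1$, which is nonnegative but need not have total mass one. Then

$$\mathbf E\sum_{n\ge0}w(X_{\tau_n})=\mathbf 1^TA\,A^{-1}Qw=\mu^Tw. \tag{3.3}$$

*Proof of Theorem 3.1.* Let $Q'$ be at least as complete as $Q$. We use the same chain and the same $\xi_{st}$ for both, and attach primes to quantities belonging to $Q'$. An arc marked for $Q'$ is marked for $Q$, so every cut of $Q'$ contains a cut of $Q$. Hence

$$(\tau'_{n-1},\tau'_n]\ \text{ contains some }\tau_j\text{ whenever }\tau'_n<\zeta. \tag{3.4}$$

Fix a vector $g$, and put

$$v=G'g,\qquad w=g-v,\qquad \mathcal E=(w,g)_{\mu'}.$$

Since $Q'v=R'g$, we have $v=A^{-1}R'w$. We shall use $v$ as a trial vector for $\tilde\gamma(Q)$.

Let $g_n,v_n,w_n$ denote the values of these vectors at $X_{\tau'_n}$. Put $v_{-1}=0$ and $m_n=g_n-v_{n-1}$. For a random sequence, let $|\!|\!|y|\!|\!|^2=\mathbf E\sum_{n\ge0}y_n^2$, and set $\alpha=|\!|\!|m|\!|\!|$ and $\beta=|\!|\!|w|\!|\!|$. For $n\ge1$ the conditional mean of $g_n$ at time $\tau'_{n-1}$ is $v_{n-1}$. Therefore (3.3) gives

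$$\alpha^2=\|g\|_{\mu'}^2-\|v\|_{\mu'}^2,\qquad \beta=\|w\|_{\mu'},\qquad \alpha^2+\beta^2=2\mathcal E. \tag{3.5}$$

We first bound the oscillation

$$O_n=\max_{\tau'_{n-1}\le t\le\tau'_n}|v(X_t)-v_{n-1}|\quad(n\ge1),\qquad O_0=0.$$

Let $\tau=\min(\tau'_{n-1}+t,\tau'_n)$, where $t\ge0$. Applying (3.2) for $Q'$ at $\tau$ and at $\tau'_n$, we obtain

$$v(X_\tau)=\mathbf E\big[v_n+w_n1_{\{\sigma'_n\ge\tau\}}\mid\mathcal F_\tau\big].$$

The quantity in brackets, less $v_{n-1}$, is either $m_n$ or $m_n-w_n$. Thus

$$|v(X_\tau)-v_{n-1}|\le\mathbf E\big[\,|m_n|+|w_n|\ \big|\ \mathcal F_\tau\big].$$

The right side is a martingale in $t$. Doob's inequality [6] states that the supremum of a martingale $\mathbf E[\eta\mid\mathcal G_t]$ has $L^2$ norm at most twice that of $\eta$. Applying it for each $n$ and summing, we get

$$|\!|\!|O|\!|\!|\le2(\alpha+\beta). \tag{3.6}$$

Next we bound $(v-Gv,v)_\mu$. Use (3.3) for $Q$, and then (3.2) for $Q'$ at the times $\tau_j$ and $\tau_{j+1}$. This gives

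$$\begin{aligned}(v-Gv,v)_\mu&=\mathbf E\sum_{j\ge0}v(X_{\tau_j})\big[v(X_{\tau_j})-v(X_{\tau_{j+1}})\big]\\&=\mathbf E\sum_{j\ge0}v(X_{\tau_j})\sum_{n\ge1:\ \tau_j\le\sigma'_n<\tau_{j+1}}w_n=\mathbf E\sum_{n\ge0}w_ny_n.\end{aligned}$$

Here $y_n$ is the value of $v$ at the last $\tau_j\le\sigma'_n$. If $n=0$, or if $Q'$ has no $n$th cut, we put $y_n=v_{n-1}$.

By (3.4), the time $\tau_j$ in question lies in $[\tau'_{n-1},\tau'_n]$ or, when $n\ge2$, in $[\tau'_{n-2},\tau'_{n-1}]$. In the first case $|y_n-v_{n-1}|\le O_n$. In the second case

$$|y_n-v_{n-1}|\le O_{n-1}+|m_{n-1}-w_{n-1}|.$$

By (3.6), the sequence $y_n-v_{n-1}$ has norm at most $c(\alpha+\beta)$, where $c=\sqrt{2^2+3^2}=\sqrt{13}$. If the second case never occurs, we may take $c=2$. Since $\mathcal E=\mathbf E\sum_n w_n(v_{n-1}+m_n)$, it follows from (3.5) that

$$(v-Gv,v)_\mu\le\mathcal E+\beta\big[\alpha+c(\alpha+\beta)\big]\le\Big(1+c+\sqrt{c^2+(1+c)^2}\Big)\mathcal E. \tag{3.7}$$

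The last factor is less than $11$ for $c=\sqrt{13}$ and less than $7$ for $c=2$.

It remains to compare the norms. For each $n\geq1$ with $\tau'_n<\zeta$, let $z_n$ be the value of $v$ at the first $\tau_j$ supplied by (3.4). Put $z_n=0$ for all other $n$. The chosen times are distinct, so $|\!|\!|z|\!|\!|\le\|v\|_\mu$. Also $|z_n-v_{n-1}|\le O_n$ for all $n$. Hence

$$\|v\|_{\mu'}\le\|v\|_\mu+2(\alpha+\beta)\le\|v\|_\mu+4\sqrt{\mathcal E}.$$

By (3.7) we have $\tilde\gamma(Q)\|v\|_\mu^2\le11\mathcal E$. Using (3.5) and $\tilde\gamma(Q)\le1$, we find

$$\tilde\gamma(Q)\|g\|_{\mu'}^2\le\big[(\sqrt{11}+4)^2+2\big]\mathcal E\le56\,\mathcal E.$$

Since $g$ is arbitrary, $\tilde\gamma(Q')\ge\tilde\gamma(Q)/56$. Two applications of Lemma 2.2 give (ii).

For (i), let $Q'$ be the given factorization and let $Q=\Theta$, for which all retention ratios may be taken to be zero. Then $\tilde\gamma(Q)=\lambda_{\min}(\Theta^{-1}A_S)$. Every time before $\zeta$ is now one of the $\tau_j$, so we may take $c=2$, and $\mu'\le\mu$ by (3.3). Therefore

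$$\tilde\gamma(Q)\|g\|_{\mu'}^2\le\tilde\gamma(Q)\|v\|_\mu^2+2\mathcal E\le9\mathcal E.$$

One application of Lemma 2.2 gives (i). ∎

## 4. RATES OF CONVERGENCE

We continue to assume that $A$ is doubly dominant and that Assumption P holds. Let $B=Q^{-1}A$, let $Y$ be given by (1.3), and let $Z=B^TY$.

THEOREM 4.1. *For ORTHOMIN($s$) with any $s\ge0$, and for the idealized procedure with or without restarts, there is no breakdown before the solution is reached, and*

$$\|\delta^{(n+1)}\|_Y^2\le\big(1-\tfrac12\gamma(Q)\big)\|\delta^{(n)}\|_Y^2. \tag{4.1}$$

*If $D\le D_A$, the factor in* (4.1) *is at most $1-\lambda_{\min}(D_A^{-1}A_S)/36$.*

*Proof.* The matrix $ZB$ is SPD, and $Z$ is PR by Theorem 3.1. Under these hypotheses it is shown in [18, Secs. 2, 4, and 6] that the procedures do not break down. It is also shown there that $u^{(n+1)}$ minimizes $\|\delta\|_Y$ over a set containing the line $u^{(n)}+t\delta^{(n)}$.

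The inequality $\|G\|_Y\le1$ means that $\|B\delta\|_Y^2\le2(YB\delta,\delta)$ for all $\delta$. Taking $t=\frac12$, we obtain

$$\|\delta-\tfrac12B\delta\|_Y^2\le\|\delta\|_Y^2-\tfrac12(YB\delta,\delta).$$

This gives (4.1). The last assertion is Theorem 3.1(i) with $\Theta=D_A$. ∎

The decrease in (4.1) is linear in $\gamma(Q)$, whereas the usual estimate in terms of $\gamma(Q)$ and $\|B\|_Y$ is quadratic [7]. We now show that in the almost symmetrizable case the idealized procedure gains a further square root, uniformly in $N$.

THEOREM 4.2. *Suppose that, for some $0<\nu<1$, each of the vectors $K_L\mathbf 1$, $K_L^T\mathbf 1$, $K_U\mathbf 1$, $K_U^T\mathbf 1$ is at most $(1-\nu)D\mathbf 1$. Suppose also that, for some $\eta\ge0$,*

$$e^{-\eta}K_U^T\le K_L\le e^{\eta}K_U^T,\qquad R\le e^\eta R^T.$$

*Let $0<\gamma\le\gamma(Q)$ and $\eta^2\le M\gamma$, where $M>0$. Then $k$ steps of the idealized procedure at least halve $\|\delta\|_Y$ whenever $k\ge c_0\gamma^{-1/2}$, where $c_0$ depends only on $\nu$ and $M$.*

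*Proof.* We have $\nu d_i\le p_i,q_i\le d_i$ and $|p_i-q_i|\le\eta d_i$. Hence $|\log(p_i/q_i)|\le\eta/\nu$. Expand $F=\operatorname{diag}(\pi)ST$ as $\sum_{n\ge0}F_n$, where

$$F_n=\sum_{i+j=n}\operatorname{diag}(q)(D^{-1}K_L)^iD^{-1}R\,(D^{-1}K_U)^jD^{-1}\operatorname{diag}(p).$$

Let $H_n=\frac12(F_n+F_n^T)$. Since $R\mathbf 1\le p$ and $R^T\mathbf 1\le q$, we have

$$H_n\mathbf 1\le\nu^{-1}(n+1)(1-\nu)^n\pi .$$

Corresponding elements of $F_n$ and $F_n^T$ agree within a factor $e^{\eta_n}$, where $\eta_n=(n+1+2/\nu)\eta$. Therefore $|F_n-F_n^T|\le\eta_nH_n$.

Let $f$ be a complex vector with $\|f\|_\pi=1$, and write $1-f^*Ff=x+\mathrm iy$. By (2.5), these points form the numerical range of $B$ in the $Y$ inner product, so $\gamma\le x\le2$. Since $F\mathbf 1\le\pi$ and $F^T\mathbf 1\le\pi$,

$$\sum_{n,i,j}(H_n)_{ij}|f_i-f_j|^2\le2x.$$

Moreover, $|\operatorname{Im}\bar f_if_j|\le|f_i|\,|f_i-f_j|$, so that

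$$|y|\le\tfrac12\sum_{n,i,j}\eta_n(H_n)_{ij}|f_i|\,|f_i-f_j|.$$

Cauchy's inequality now yields $y^2\le c_1\eta^2x$, where $c_1>0$ depends only on $\nu$. The numerical range therefore lies in the ellipse

$$y^2\le\epsilon^2\big(x-\tfrac12\gamma\big)(3-x),\qquad \epsilon^2=2c_1M\gamma.$$

We use the following theorem of Beckermann [2]. Let the numerical range of $B$ lie in a compact convex set not containing $0$, and let $\Phi$ map the exterior of this set conformally onto the exterior of the unit disk, fixing $\infty$. Then some polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies $\|P(B)\|\le3|\Phi(0)|^{-k}$.

Our ellipse has center $m=\frac12(3+\frac12\gamma)$ and semiaxes $a=\frac12(3-\frac12\gamma)$ and $\epsilon a$. Thus

$$|\Phi(0)|=\frac{m+\sqrt{m^2-a^2+\epsilon^2a^2}}{a(1+\epsilon)}\ge\frac{1+\sqrt{\epsilon^2+2\gamma/3}}{1+\epsilon}\ge1+c_2\sqrt\gamma,$$

where $c_2>0$ depends only on $\nu$ and $M$. The idealized procedure minimizes $\|P(B)\delta^{(0)}\|_Y$ over all such polynomials, and the result follows. ∎

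## 5. OTHER CHOICES OF THE AUXILIARY MATRIX

We first show that Condition (b) determines the weight in (1.3) as $A$ becomes singular.

THEOREM 5.1. *Let $A_0$ be an irreducible singular M-matrix with positive null vectors $x$ and $y$, so that $A_0x=0$ and $A_0^Ty=0$. Suppose that $A_n\to A_0$, $Q_n\to Q$, and $Y_n\to Y$, where $Q$ is nonsingular, each $Y_n$ is SPD, and each $Y_nQ_n^{-1}A_n$ is PR. Then $Yx$ is a multiple of $Q^Ty$.*

*In particular, let $x=y=\mathbf 1$, $Q=LD^{-1}U$, and $Y=U^T\Delta U$ with $\Delta$ diagonal. Then $\Delta p$ is a multiple of $D^{-1}q$. Under Assumption P, $Y$ is therefore a multiple of* (1.3).

*Proof.* The matrix $H=YQ^{-1}A_0$ has a positive semidefinite symmetric part, and $Hx=0$. Hence $(H+H^T)x=0$, and so $A_0^TQ^{-T}Yx=0$. The null space of $A_0^T$ is spanned by $y$. In the special case the conclusion reads $U^T\Delta p=c\,U^TD^{-1}q$. ∎

In Sec. 6 we use this result to show that (1.2) fails on a familiar class of problems. We now show that no fixed restart length repairs the customary choices. We write ILU(0) for the factorization whose pattern is that of $A$. Left, right, and split preconditioning correspond to $Y=I$, $Y=Q^TQ$, and (1.2), respectively.

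THEOREM 5.2. *For each $k\ge1$ there is a matrix of order $22k-1$, doubly dominant with strict inequalities in* (2.1), *with the following property. Let $Q$ be its ILU(0) factorization. For each of the three choices just named, there is a $\delta^{(0)}\ne0$ for which GMRES restarted every $k$ steps makes no progress.*

*Proof.* Let $m=10k$, and consider a directed path with successive vertices

$$x_1,\dots,x_m,\ v_1,z_1,v_2,\dots,z_{k-1},v_k,\ y_1,\dots,y_m.$$

Number the vertices so that the $v_j$ receive the $k$ smallest numbers, the $x_i$ decrease, and the $y_i$ increase. Put $z_0=x_m$ and $z_k=y_1$. Let $A=I-C$, where $C$ is the adjacency matrix of the path. Then

$$D=I,\qquad K_L+K_U=C,\qquad R=K_LK_U=\sum_{j=1}^ke_{z_{j-1}}e_{z_j}^T.$$

In coordinates in which the $Y$ norm is Euclidean, the iteration matrix is $H=U^{-1}L^{-1}R$ for left preconditioning and $H=L^{-1}RU^{-1}$ for split preconditioning. Let $\chi=\sum_ie_{x_i}$. In both cases $H\chi=0$, $He_{v_j}=0$, and $He_{z_1}=\chi$. For $j\ge2$, the vector $He_{z_j}$ is $e_{z_{j-1}}+e_{v_{j-1}}$ in the first case and $e_{z_{j-1}}$ in the second.

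For $r=m^{-1/2}\chi+\sum_{j=1}^kt_je_{z_j}$ we therefore have

$$(r,r)=1+\sum_it_i^2,\qquad (H^jr,r)=\sqrt m\,t_j+\sum_{i=1}^{k-j}t_it_{i+j},\quad 1\le j\le k.$$

Consider the map

$$t_j\mapsto t_j+m^{-1/2}\big[(r,r)-(H^jr,r)\big]$$

on the cube $|t_j|\le k^{-1/2}$. Its components lie between $m^{-1/2}$ and $3m^{-1/2}<k^{-1/2}$, so it maps the cube into its interior. This remains true when $A$ is replaced by $A+\epsilon I$ with $\epsilon>0$ small, and $H$ is changed accordingly.

By Brouwer's theorem there is then an $r\ne0$ with $(H^jr,r)=(r,r)$ for $1\le j\le k$. Every polynomial $P$ of degree at most $k$ with $P(1)=1$ satisfies $(P(H)r,r)=(r,r)$, and hence $\|P(H)r\|\ge\|r\|$. The first cycle thus returns its starting vector, and so does every later cycle.

For right preconditioning $H=RQ^{-1}$. Its transpose is the left iteration matrix for $A^T$, which comes from a path of the same form. Since $(H^jr,r)$ is unchanged by transposition, the same argument applies. ∎

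For these starting vectors the first step length of ORTHOMIN($s$) is zero, so that procedure also stalls or breaks down. With (1.3), the same matrices are covered by Theorem 4.1.

## 6. APPLICATION TO SPECIFIC ITERATIVE METHODS

We write $A=D_A-C_L-C_U$, with $C_L$ strictly lower and $C_U$ strictly upper triangular.

*The SSOR Method*

Apart from a positive scalar factor, which does not affect the accelerated iterates, the SSOR splitting matrix is $LD^{-1}U$ with $D=D_A/\omega$, $K_L=C_L$, and $K_U=C_U$. If $A$ is doubly dominant and $0<\omega\le1$, then

$$R=(\omega^{-1}-1)D_A+\omega C_LD_A^{-1}C_U\ge0.$$

Under Assumption P, the choice (1.3) therefore satisfies Conditions (a) and (b), and $\gamma(Q)\ge\omega\lambda_{\min}(D_A^{-1}A_S)/18$.

The range of $\omega$ cannot be enlarged, whatever $Y$ is used. Let $1<\omega<2$ and $A=I-C$, where $C$ is the adjacency matrix of the cycle $1\to2\to\cdots\to N\to1$. Then $Q=\omega^{-1}I-C+\omega e_Ne_2^T$, and

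$$\det(A+Q)=(1+\omega^{-1})^N-(3-\omega)2^{N-2}.$$

This is negative for large $N$. It stays negative when $A$ is replaced by the strictly dominant matrix $A+\epsilon I$, with $\epsilon>0$ small and $Q$ changed accordingly. Since $\det A$ is then positive, $A+tQ$ is singular for some $t\in(0,1)$. Thus $Q^{-1}A$ has a negative eigenvalue, and $YQ^{-1}A$ is not PR for any SPD matrix $Y$.

*Incomplete Factorization of H-Matrices*

Let $A$ have a positive diagonal. Let $\bar A$ be obtained by replacing each off-diagonal element $a_{ij}$ by $-|a_{ij}|$. Suppose that positive vectors $x,y$ are known with $\bar Ax>0$ and $\bar A^Ty>0$. Such vectors exist exactly when $\bar A$ is a nonsingular M-matrix, that is, when $A$ is an H-matrix. Factor $A$ and $\bar A$ with the same pattern, and let

$$Y=U^T\operatorname{diag}\Big(\frac{(\bar L^Ty)_i}{(\bar Ux)_i\,d_i}\Big)U. \tag{6.1}$$

We show that $\|G\|_Y\le1$ and that Condition (b) holds.

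The factorizations commute with the scaling $A\mapsto\operatorname{diag}(y)A\operatorname{diag}(x)$, so we may assume $x=y=\mathbf 1$. As in [11], induction in (3.1) gives $D\ge\bar D$, $|K|\le\bar K$, and $|R|\le\bar R$. Put $\Lambda=\operatorname{diag}(\bar q_i/\bar p_i)^{1/2}$. In the variable $\Lambda D^{-1/2}Uv$ the $Y$ norm is Euclidean, and $G$ becomes

$$\Lambda\,(I-D^{-1/2}K_LD^{-1/2})^{-1}\,D^{-1/2}RD^{-1/2}\,(I-D^{-1/2}K_UD^{-1/2})^{-1}\Lambda^{-1}.$$

The elements of this matrix are bounded in absolute value by those of the corresponding matrix for $\bar A$. Hence $\|G\|_Y\le1$ and

$$(YQ^{-1}Av,v)\ge\gamma(\bar Q)(Yv,v),$$

and (4.1) holds with $\gamma(\bar Q)>0$. If $A$ and the pattern are symmetric and $x=y$, then $Y=Q$. Thus Condition (a) holds as well, provided $x$ and $y$ are chosen continuously.

When $A$ is strictly diagonally dominant by rows and columns, $x=y=\mathbf 1$ will serve. Otherwise, finding $x$ and $y$ may be expensive. Some such information is unavoidable in the singular limit, since by Theorem 5.1 the left null vector can be recovered from any nonsingular limiting $Y$ as $Q^{-T}Yx$.

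*ILU(0) for the Convection-Diffusion Equation*

Consider $-\nabla^2u+\operatorname{div}(\mathbf wu)=f$ on the unit square with Dirichlet conditions, where $\operatorname{div}\mathbf w=0$ and $|\mathbf w|\le\beta$. We use conservative central differences with mesh size $h$, where $\beta h\le1$, and the natural ordering.

The diagonal elements of $A$ equal $4$. For neighboring points $a_{ij}=-1+J_{ij}$, where $J_{ij}=-J_{ji}$ is half the flux through the common cell face. Thus $|J_{ij}|\le\beta h/2$, and the four fluxes at each point sum to zero. It follows that $A$ is doubly dominant and that $A_S$ is the five-point Laplacian.

Assumption P holds for any pattern containing that of $A$, by the criterion given in Sec. 2. Theorem 3.1 yields

$$\gamma(Q)\ge\tfrac1{18}(1-\cos\pi h)\ge\tfrac19h^2.$$

Hence every ORTHOMIN($s$) halves $\|\delta\|_Y$ in $O(h^{-2})$ steps, with an absolute constant.

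For ILU(0) we have $K_L=C_L$ and $K_U=C_U$. Since $a_{ij}a_{ji}\le1$ for $i\ne j$, induction gives $d_i\ge2+\sqrt2$. The nonzero elements of $R$ are sums of terms $a_{im}a_{mj}/d_m$. The hypotheses of Theorem 4.2 therefore hold with

$$\nu=\tfrac1{10},\qquad \eta=4\beta h,\qquad \gamma=\tfrac19h^2,\qquad M=1+144\beta^2.$$

For fixed $\beta$, a restart cycle of length $O(h^{-1})$ halves $\|\delta\|_Y$. This is the order of the classical CG bound in the symmetric case. The condition number of $Y$ is bounded independently of $h$, because $\nu\le q_i/p_i\le\nu^{-1}$ and $\|D^{-1/2}K_UD^{-1/2}\|_2\le1-\nu$.

*Enclosed Flows*

Finally, let $A_0$ be a five-point matrix in the natural ordering on a rectangular mesh with at least two rows and two columns. Suppose that all couplings between neighbors are negative and that all row and column sums vanish. The matrices $A_0+\epsilon I$ arise in implicit time stepping for incompressible flow in a closed box, and (1.3) satisfies Condition (b) for every $\epsilon>0$. We show that, for ILU(0), *the choice* (1.2) *violates Condition (b) for all sufficiently small $\epsilon>0$, unless $A_0$ is symmetric.*

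First, the factorization of $A_0$ has positive pivots. This holds for the first $N-1$ pivots because proper principal submatrices of $A_0$ are nonsingular M-matrices. The last pivot is $d_N=p_N$. It is positive by (2.3), since $R\ne0$ and every point is joined to the last one by an increasing path. The factors are therefore continuous at $\epsilon=0$.

Suppose that Condition (b) holds for (1.2) along a sequence $\epsilon\to0$. By Theorem 5.1, $p=cq$ for some scalar $c$. Regard $\phi_{ij}=(A_0)_{ij}-(A_0)_{ji}$ as a flow on the mesh. It has zero divergence, and

$$p_i-q_i=\sum_{j>i}\phi_{ij}.$$

Define the level of a mesh point to be the sum of its two coordinates. The net flow from one level to the next is zero, so $\mathbf 1^Tp=\mathbf 1^Tq$. Since $q\ge0$ and $q\neq0$, we get $c=1$.

At each point, therefore, the flows to the next level sum to zero, and so do the flows to the preceding level. The edges joining two consecutive levels form a path, and a flow with zero divergence on a path vanishes. Hence $\phi=0$, and $A_0$ is symmetric.
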